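\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Ab}{\bm{A}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}

\title{\bf A Short Convergence Proof for Online Tensorial\\ Independent Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
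\maketitle

\begin{abstract}
Li and Jordan proved that online tensorial independent component analysis (ICA), started at a uniformly random direction and run with two stepsizes, estimates one component with error $\tilde O(\sqrt{d/T})$ from $T=\tilde\Omega(d^4)$ observations in dimension $d$. We give a short, self-contained proof of this theorem for the same algorithm, stepsizes and data distributions. The original proof analyzes three regions of the sphere separately. We replace all three analyses by one deterministic lemma on a perturbed scalar recursion and one maximal inequality. The resulting convergence lemma, applied once per stepsize, proves the theorem. Applied $O(\log d)$ times, it shows that $T=\tilde\Omega(d^3)$ observations suffice.
\end{abstract}

\paragraph{Keywords:} Independent component analysis, stochastic approximation, logistic recursion, random initialization, finite-sample error bound

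\section{Introduction}\label{sec:intro}

Independent component analysis (ICA) asks for the directions along which a random vector splits into independent sources. In the whitened model one observes copies of $\bX=\Ab\bZ$, where $\Ab=(\ab_1,\dots,\ab_d)$ is an unknown orthogonal matrix and $\bZ$ has independent standardized entries. If the entries share a fourth moment $\mu_4\ne3$, then the vectors $\pm\ab_i$ are the maximizers of $\sign(\mu_4-3)\,\EE(\ub^\top\bX)^4$ on the unit sphere \citep{comon,frieze}. \emph{Online tensorial ICA} is projected stochastic gradient ascent on this function:
\begin{equation}\label{eq:sgd}
\ub^{(t)}=\Pi_1\Big\{\ub^{(t-1)}+\eta^{(t)}\sign(\mu_4-3)\big((\ub^{(t-1)})^\top\bX^{(t)}\big)^3\bX^{(t)}\Big\},
\qquad t=1,\dots,T.
\end{equation}
Here $\eta^{(t)}>0$ is the stepsize and $\Pi_1\{\mathbf w\}=\mathbf w/\|\mathbf w\|$.\footnote{Define $\Pi_1\{\mathbf 0\}$ to be any fixed unit vector. This case does not occur on the events that we construct.} The objective has exponentially many saddle points. Nevertheless, \citet{lijordan} showed that \eqref{eq:sgd} finds a component from a random start at the rate $\tilde O(\sqrt{d/T})$. Their proof runs through more than twenty lemmas, and the purpose of this paper is to give a simple one.

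\paragraph{Overview of the Main Result and Contributions}
Write $\kappa=|\mu_4-3|$, and let $B$ measure the tails of the sources as in Assumption~\ref{assu}.

\begin{theorem}[Informal version of Theorem~\ref{theo:main}]\label{theo:informal}
Start \eqref{eq:sgd} uniformly on the sphere and use the two-phase stepsizes of \citet{lijordan}. There is an absolute constant $C$ such that, if $\epsilon\in(0,1/5]$ and
\[
C\log^7(d/\epsilon)\cdot\frac{B^8}{\kappa^2}\cdot\frac{d^4\log^2T}{T}\le\epsilon^2,
\]
then for a uniformly distributed index $\cI\in\{1,\dots,d\}$, with probability at least $1-5\epsilon$,
\[
\big|\tan\angle(\ub^{(T)},\ab_\cI)\big|\le C\log^{5/2}(d/\epsilon)\cdot\frac{B^4}{\kappa}\cdot\sqrt{\frac{d\log^2T}{T}}.
\]
\end{theorem}

This contains the main result of \citet[Theorem 1.1 and Corollary 3.3]{lijordan}. Like them, we follow the ratios $U_k=\ab_k^\top\ub/\ab_\cI^\top\ub$, whose drift is a positive multiple of $-(U_k-U_k^3)$. The contributions are as follows.
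\begin{enumerate}[label=(\roman*)]
\item We show that an accumulated error of size $\alpha$ does no more harm than moving the equilibria $|U_k|=0$ and $|U_k|=1$ to $3\alpha$ and $1-3\alpha$. The quotient of the distances to these two points decays geometrically along the whole trajectory. One computation therefore covers both the escape from the saddle points and the final contraction [Lemma~\ref{lemm:key}].
\item We bound the martingale error and the nonlinear error together by one submartingale, without truncating the data. This gives a single convergence lemma that serves for both phases [Lemma~\ref{lemm:conv}].
\item As a by-product, we reduce $d^4$ to $d^3$ in the scaling condition, with no change to the algorithm [Theorem~\ref{theo:cubic}].
\end{enumerate}

\paragraph{Organization}
\S\ref{sec:gapped} states the convergence lemma and the scalar lemma behind it. \S\ref{sec:uniform} states the finite-sample bounds and compares our proof with the original. \S\ref{sec:related} discusses earlier work and \S\ref{sec:summary} concludes. The Appendix contains all proofs, which rely only on textbook facts.

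\section{Estimating a Single Component: Gapped Initialization Case}\label{sec:gapped}

Throughout, $d\ge2$, and $\bX^{(1)},\bX^{(2)},\dots$ are independent copies of $\bX$, independent of $\ub^{(0)}$. We work under Assumption 2.1 of \citet{lijordan}.

\begin{assumption}[Data distribution]\label{assu}
We have $\bX=\Ab\bZ$ with $\Ab\in\RR^{d\times d}$ orthogonal. The entries of $\bZ$ are independent, and for every $k$:
\begin{enumerate}[label=(\roman*)]
\item $\EE Z_k=0$, $\EE Z_k^2=1$ and $\EE Z_k^4=\mu_4\ne3$;
\item $Z_k$ has sub-Gaussian parameter at most $\sqrt{3/8}\,B$, that is, $\EE e^{\lambda Z_k}\le e^{3B^2\lambda^2/16}$ for all $\lambda\in\RR$.
\end{enumerate}
\end{assumption}

Given a target index $i$, put $\vb^{(t)}=\Ab^\top\ub^{(t)}$ and $U_k^{(t)}=v_k^{(t)}/v_i^{(t)}$ for $k\ne i$. Then
\begin{equation}\label{eq:tan}
\tan^2\angle(\ub^{(t)},\ab_i)=\sum_{k\ne i}\big(U_k^{(t)}\big)^2=\big(v_i^{(t)}\big)^{-2}-1.
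\end{equation}
We call the initialization \emph{gapped} if $\max_{k\ne i}|U_k^{(0)}|<1$. This includes warm starts as well as points very near a saddle.

\begin{lemma}[Convergence Result with Gapped Initialization]\label{lemm:conv}
Let Assumption~\ref{assu} hold. Fix an index $i$ and a unit vector $\ub^{(0)}$ with $v_i^{(0)}\ne0$, and run $n\ge1$ steps of \eqref{eq:sgd} with constant stepsize $\eta$. Suppose that $p\ge2$, $m\ge1$ and $\alpha$ satisfy the scaling condition
\begin{equation}\label{eq:scaling}
\max\Big\{72\,p^{5/2}B^4\eta\sqrt{mn},\ \ e^{-\kappa\eta n/(4m)}\Big\}\le\alpha\le\frac1{18},
\end{equation}
and that the numbers $r_k=|U_k^{(0)}|+4\alpha$ satisfy the initialization condition
\begin{equation}\label{eq:init}
\max_{k\ne i}r_k\le1,\qquad 1+\sum_{k\ne i}r_k^2\le m.
\end{equation}
Then $\max_{k\ne i}|U_k^{(n)}|\le5\alpha$ with probability at least $1-de^{-p}$.
\end{lemma}

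The parameter $m$ bounds $v_i^{-2}$ along the trajectory. We will take $m=d$ for a random start and $m=2$ for a warm start. The first term in \eqref{eq:scaling} is the noise accumulated in $n$ steps. The second is small when $n$ steps are enough to forget the initial point.

\subsection{Key Lemma in the Gapped Initialization Analysis}

Up to an error, one step of the algorithm subtracts $h_t(U_k-U_k^3)$ from $U_k$, where $h_t=\kappa\eta(v_i^{(t)})^2$. The following lemma is deterministic. It therefore does not matter that $h_t$ is random and depends on all the coordinates.

\begin{lemma}\label{lemm:key}
Let $0<\alpha\le1/18$ and $h_0,\dots,h_{n-1}\in[0,1]$. Suppose that the real numbers $x_0,\dots,x_n$ satisfy $|x_0|\le1-4\alpha$ and
\begin{equation}\label{eq:perturbed}
\Big|x_t-x_0+\sum_{s<t}h_s(x_s-x_s^3)\Big|\le\alpha\qquad\text{for all }t\le n.
\end{equation}
Then
\[
|x_n|\le4\alpha+\min\Big\{|x_0|,\ \ \alpha^{-1}e^{-(h_0+\dots+h_{n-1})/2}\Big\}.
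\]
\end{lemma}

The first term in the minimum keeps the iterate in the box $\{|U_k|\le r_k\text{ for all }k\ne i\}$, where the noise is under control. The second term gives convergence.

\section{Estimating a Single Component: Uniform Initialization Case}\label{sec:uniform}

Now let $\ub^{(0)}$ be uniform on the unit sphere, and take as target the nearest component,
\[
\cI=\operatorname*{argmax}_{1\le i\le d}|\ab_i^\top\ub^{(0)}|.
\]
This index is almost surely unique, and it is uniformly distributed by symmetry. It is known that the initial gap is of order $1/\log d$ (see \S\ref{sec:related}). We use this fact in the following form.

\begin{lemma}[Gap of the Uniform Initialization]\label{lemm:gap}
For $0<\gamma\le1/4$,
\[
\PP\Big(\max_{k\ne\cI}|U_k^{(0)}|>1-\gamma\Big)\le8\gamma\log(2d).
\]
\end{lemma}

The two-phase procedure of \citet{lijordan} makes $\lfloor T/2\rfloor$ steps with stepsize $\eta_1$ and then $\lceil T/2\rceil$ steps with stepsize $\eta_2$, where
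\begin{equation}\label{eq:steps}
\eta_1=\frac{8d}{\kappa T}\log\Big(\frac{\kappa^2T}{8B^8d}\Big),\qquad
\eta_2=\frac{9}{\kappa T}\log\Big(\frac{\kappa^2T}{9B^8}\Big).
\end{equation}
One application of Lemma~\ref{lemm:conv} to each phase gives the main theorem.

\begin{theorem}[Finite-Sample Error Bound with Uniform Initialization]\label{theo:main}
Let Assumption~\ref{assu} hold and let $\ub^{(0)}$ be uniform on the unit sphere. Suppose that $T\ge200$ and $\epsilon\in(0,1/5]$ satisfy, with $p=\log(d/\epsilon)$,
\begin{equation}\label{eq:quartic}
10^8\,p^7\cdot\frac{B^8}{\kappa^2}\cdot\frac{d^4\log^2T}{T}\le\epsilon^2.
\end{equation}
Then with probability at least $1-5\epsilon$, the output of the two-phase procedure satisfies
\begin{equation}\label{eq:bound}
\big|\tan\angle(\ub^{(T)},\ab_\cI)\big|\le3500\,p^{5/2}\cdot\frac{B^4}{\kappa}\cdot\sqrt{\frac{d\log^2T}{T}}.
\end{equation}
\end{theorem}

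The proof uses $m=d$ for the whole first phase, although $v_\cI^{-2}$ falls during that phase. Cutting the phase into blocks with decreasing $m$ saves a factor of $d$. This refinement is not needed for Theorem~\ref{theo:main}.

\begin{theorem}[Improved Scaling Condition with Uniform Initialization]\label{theo:cubic}
Theorem~\ref{theo:main} remains true if we take $p=\log(d^2/\epsilon)$ and replace $d^4$ by $d^3$ in \eqref{eq:quartic}.
\end{theorem}

Three remarks relate these results to the original.
\begin{enumerate}[label=(\roman*)]
\item \citet{lijordan} assume $d\ge2\sqrt{2\pi e}\log\epsilon^{-1}+1$ and
\[
C\log^8(CdT/\epsilon)\cdot\frac{B^8}{\kappa^2}\cdot\frac{d^4\log^2T}{T}\le\frac{\epsilon^2}{\log^2\epsilon^{-1}}
\]
for an absolute constant $C$. They conclude \eqref{eq:bound} with $C\log^{5/2}(Cd/\epsilon)$ in place of $3500\,p^{5/2}$, with probability at least $1-5\epsilon$. For $C=10^8$ their hypothesis implies \eqref{eq:quartic}, and \eqref{eq:bound} implies their conclusion. The lower bound on $d$ is not needed.

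\item The original proof views the drift of $U_k$ as a linear contraction at rate $h_t(1-U_k^2)$. That rate degenerates as $|U_k|\to1$, so a second process $W_k=U_k^{-2}-1$ is used there. The cold, intermediate and warm regions each get their own martingale estimate, and each coordinate is passed from $W_k$ to $U_k$ at its own random time. Lemma~\ref{lemm:key} keeps the cubic drift and needs only one bound on the unweighted sum of the errors. This removes the second process, the regions and the restarts at random times.

\item The original proof also truncates the observations, develops a calculus for the Orlicz $\psi_{1/2}$-norm, and proves a concentration inequality for that norm. Here one moment bound suffices. The sum of squared increments, which bounds the nonlinear error, also rules out a single large step.
\end{enumerate}

\section{Additional Related Literature}\label{sec:related}

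The closest work is \citet{lijordan}, and we reuse several of its ideas. The ratios $U_k$, their one-step expansion and the formula for their drift come from that paper, which adapts the analysis of online PCA in \citet{lipca}. We rederive what we need. Lemma~\ref{lemm:key} is a nonlinear counterpart of their reversed Gronwall inequality, and the quotient in its proof plays the role of $1/W_k$. Subtracting the accumulated error from the iterate occurs in their proof of that inequality. In optimization this device is known as perturbed iterate analysis \citep{mania}.

Bounds like Lemma~\ref{lemm:gap} were obtained for dictionary learning by \citet{gilboa} and \citet{bai}, and through order statistics by \citet{lijordan}. Our proof is a short form of the Gaussian computation of \citet{gilboa}, which already leads to the second moment of the largest coordinate. The martingale moment inequality in \S\ref{sec:moments} is also known \citep{pinelis,rio}.

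Polynomial guarantees for a noise-injected stochastic gradient method for orthogonal tensor decomposition go back to \citet{ge}. Scaling limits of online ICA were derived by \citet{liode} and \citet{wanglu}. Controlling the noise by a maximal inequality and then comparing with a deterministic recursion is a standard strategy. It was developed for single-index models by \citet{benarous}, and for orthogonal multi-index models with Gaussian inputs by \citet{renlee}. For ICA with a single non-Gaussian direction, \citet{ricci} deduce from \citet{benarous} that the threshold for online stochastic gradient descent is $d^3$ up to logarithms. Theorem~\ref{theo:cubic} reaches this exponent with $d$ competing sources and the final rate $\tilde O(\sqrt{d/T})$. We have not seen this stated before, and we claim no lower bound. Other algorithms succeed with about $d^2$ samples \citep{auddy,ricci}.

\section{Summary}\label{sec:summary}

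The $\tilde O(\sqrt{d/T})$ guarantee for online tensorial ICA follows from three facts. A random start has a gap, the accumulated error in each coordinate ratio is small, and the scalar recursion $x\mapsto x-h(x-x^3)$ tolerates such an error over its whole basin of attraction, apart from a thin boundary layer. The same facts give the guarantee for $T=\tilde\Omega(d^3)$. As in the original theorem, the required sample size is polynomial in $1/\epsilon$ and the sources share one kurtosis. We have not tried to optimize the constants or the logarithms.

\appendix
\section*{Appendix}

\S\ref{sec:mainproofs} proves Lemma~\ref{lemm:conv} and the two theorems. \S\ref{sec:secondary} proves Lemmas~\ref{lemm:key} and~\ref{lemm:gap}. \S\ref{sec:moments} records two standard moment inequalities, with proofs. The last two sections do not depend on the first.

\paragraph{Notations}
For a random variable $Y$ we write $\|Y\|_q=(\EE|Y|^q)^{1/q}$. We put $x^+=\max\{x,0\}$ and $\bZ^{(t)}=\Ab^\top\bX^{(t)}$. The $\sigma$-field $\cF_t$ is generated by $\ub^{(0)},\bZ^{(1)},\dots,\bZ^{(t)}$.

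\section{Deferred Proofs of Main Results}\label{sec:mainproofs}

\subsection{Proof of Lemma~\ref{lemm:conv}}

Relabel the sources so that $i=1$. Let $\cT$ be the smaller of $n$ and the first time at which $\vb^{(t)}$ leaves the box
\[
\{\vb:\ v_1\ne0\text{ and }|v_k/v_1|\le r_k\text{ for all }k\ge2\}.
\]
For $t<\cT$, \eqref{eq:tan} and \eqref{eq:init} give
\begin{equation}\label{eq:box}
|U_k^{(t)}|\le1,\qquad (v_1^{(t)})^{-2}\le m,\qquad h_t:=\kappa\eta\,(v_1^{(t)})^2\in[\kappa\eta/m,\,1].
\end{equation}
The last upper bound uses $\kappa\eta\le B^4\eta\le\alpha$, which follows from Lemma~\ref{lemm:subg} and \eqref{eq:scaling}.

\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item \emph{One step.} Fix $k\ge2$. For $1\le t\le\cT$, abbreviate $\vb=\vb^{(t-1)}$, $U=U_k^{(t-1)}$ and $\bZ=\bZ^{(t)}$, and set
\[
\xi=\sign(\mu_4-3)\,\eta\,\frac{(\vb^\top\bZ)^3}{v_1},\qquad
\Delta_t=\xi\,(Z_k-UZ_1),\qquad
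D_t=|\xi|\,(|Z_1|+|Z_k|).
\]
For $t>\cT$ set $\Delta_t=D_t=0$. Note that $\{t\le\cT\}\in\cF_{t-1}$ and $|\Delta_t|\le D_t$. The projection in \eqref{eq:sgd} does not change ratios. Hence, if $t\le\cT$ and $D_t\le1/2$, then $v_1^{(t)}\ne0$ and
\begin{equation}\label{eq:onestep}
U_k^{(t)}=\frac{U+\xi Z_k}{1+\xi Z_1}=U+\frac{\Delta_t}{1+\xi Z_1},
\qquad\text{so}\qquad
\big|U_k^{(t)}-U-\Delta_t\big|\le2D_t^2.
\end{equation}
Expanding the cube and using independence gives $\EE[(\vb^\top\bZ)^3Z_j\mid\cF_{t-1}]=\mu_4v_j^3+3v_j(1-v_j^2)$ for every $j$. Since $v_k=Uv_1$, on $\{t\le\cT\}$ we obtain
\begin{equation}\label{eq:drift}
\EE[\Delta_t\mid\cF_{t-1}]=\frac{\kappa\eta}{v_1}\,(v_k^3-Uv_1^3)=-h_{t-1}(U-U^3).
\end{equation}

\item \emph{The accumulated error.} Consider the nonnegative submartingale
\[
S_t=\Big|\sum_{s=1}^t\big(\Delta_s-\EE[\Delta_s\mid\cF_{s-1}]\big)\Big|+2\sum_{s=1}^tD_s^2.
\]
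Condition on $\cF_{t-1}$ and use \eqref{eq:box}, H\"older's inequality with four factors, and Lemma~\ref{lemm:subg} with $q=8p$. This gives
\[
\|D_t\|_{2p}\le2\eta\sqrt m\,\big(B\sqrt{2p}\big)^4=8p^2B^4\eta\sqrt m=:\sigma.
\]
The martingale differences thus have $L^p$-norm at most $2\sigma$. By \eqref{eq:scaling} we have $9\sigma\sqrt{pn}\le\alpha$, so Lemma~\ref{lemm:mart} yields
\[
\|S_n\|_p\le2\sigma\sqrt{pn}+2n\sigma^2\le\frac{2\alpha}9+\frac{\alpha^2}{81}\le\frac\alpha3.
\]
By Doob's maximal inequality, $\PP(\max_{t\le n}S_t>\alpha)\le\alpha^{-p}\,\EE S_n^p\le e^{-p}$. Hence, with probability at least $1-de^{-p}$, we have $\max_{t\le n}S_t\le\alpha$ for all $k\ge2$ simultaneously.

\item \emph{Conclusion.} On this event $2D_t^2\le\alpha$, so $D_t\le1/2$ at every step. Summing \eqref{eq:onestep} and using \eqref{eq:drift} shows that $x_t=U_k^{(t)}$ satisfies \eqref{eq:perturbed} for all $t\le\cT$. Also $|x_0|\le1-4\alpha$, because $r_k\le1$. Apply Lemma~\ref{lemm:key} with $\cT$ in place of $n$. Its first bound gives $|U_k^{(\cT)}|\le r_k$ for every $k$. So the iterate has not left the box, and $\cT=n$. Its second bound, together with \eqref{eq:box} and \eqref{eq:scaling}, gives
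\[
|U_k^{(n)}|\le4\alpha+\alpha^{-1}e^{-\kappa\eta n/(2m)}\le5\alpha.\tag*{\qed}
\]
\end{enumerate}

\subsection{Proof of Theorem~\ref{theo:main}}\label{sec:proofmain}

Put
\[
N=\frac{\kappa^2T}{B^8},\qquad \theta=\frac{700\,p^{5/2}\log T}{\sqrt N},\qquad \alpha_0=\theta d^{3/2}.
\]
We have $p\ge\log10>2$, and $N\le T$ by Lemma~\ref{lemm:subg}. Condition \eqref{eq:quartic} reads $p\,\alpha_0\sqrt d\le0.07\,\epsilon$. In particular
\begin{equation}\label{eq:small}
p\,\alpha_0\le0.07\,\epsilon,\qquad \alpha_0\le0.01,\qquad T\ge N\ge10^8d^3.
\end{equation}

\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item \emph{Initialization.} By Lemma~\ref{lemm:gap}, $\max_{k\ne\cI}|U_k^{(0)}|\le1-4\alpha_0$ except with probability $32\alpha_0\log(2d)\le32p\,\alpha_0\le3\epsilon$. Condition on such a $\ub^{(0)}$ and take $i=\cI$.

\item \emph{First phase.} By \eqref{eq:steps}, $B^4\eta_1\le8d\log T/\sqrt{NT}$ and $\kappa\eta_1T=8d\log(N/(8d))$. So whenever $n\ge mT/(4d)$,
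\begin{equation}\label{eq:phase1}
72\,p^{5/2}B^4\eta_1\sqrt{mn}\le\theta d\sqrt{mn/T},\qquad
e^{-\kappa\eta_1n/(4m)}\le\sqrt{8d/N}\le\theta d.
\end{equation}
Thus \eqref{eq:scaling} holds for $(m,n,\alpha)=(d,\lfloor T/2\rfloor,\alpha_0)$. Condition \eqref{eq:init} holds because every $r_k\le1$. By Lemma~\ref{lemm:conv}, the first phase ends with $\max_{k\ne\cI}|U_k|\le5\alpha_0$, except with probability $de^{-p}=\epsilon$.

\item \emph{Second phase.} Condition on such an outcome of the first phase, and take $(m,n,\alpha)=(2,\lceil T/2\rceil,\theta)$. Condition \eqref{eq:scaling} holds because
\[
72\,p^{5/2}B^4\eta_2\sqrt{2n}\le\frac{648\,p^{5/2}\log T}{\sqrt N}\sqrt{\frac{T+1}T}\le\theta,\qquad
e^{-\kappa\eta_2n/8}\le(9/N)^{9/16}\le\frac3{\sqrt N}\le\theta.
\]
Condition \eqref{eq:init} holds because
\begin{equation}\label{eq:handoff}
r_k\le5\alpha_0+4\theta\le9\alpha_0\le d^{-1/2}.
\end{equation}
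By Lemma~\ref{lemm:conv}, $\max_{k\ne\cI}|U_k^{(T)}|\le5\theta$, except with probability $\epsilon$.
\end{enumerate}
The total failure probability is at most $5\epsilon$. By \eqref{eq:tan}, $|\tan\angle(\ub^{(T)},\ab_\cI)|\le5\theta\sqrt d$, which is \eqref{eq:bound}.\qed

\subsection{Proof of Theorem~\ref{theo:cubic}}

Define $N,\theta,\alpha_0$ as in \S\ref{sec:proofmain}, with the new value of $p$. The weaker scaling condition still gives \eqref{eq:small}, and only \eqref{eq:handoff} used more than that. We therefore need a better bound at the end of the first phase.

Let $J=\lfloor\log_4d\rfloor$, so that $\sqrt d/2<2^J\le\sqrt d$. Cut the first phase into consecutive blocks of lengths $n_0,\dots,n_J$. For $1\le j\le J$ put
\[
m_j=2d\cdot4^{-j},\qquad n_j=\lceil4^{-j}T/2\rceil,\qquad \alpha_j=2^{-j}\alpha_0.
\]
Put $m_0=d$ and $n_0=\lfloor T/2\rfloor-\sum_{j=1}^Jn_j$. By \eqref{eq:small}, $n_0\ge T/3-J-1\ge T/4$ and $n_j\le4^{-j}T$. Hence, for $0\le j\le J$,
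\[
n_j\ge\frac{m_jT}{4d},\qquad m_jn_j\le4^{-j}dT,\qquad \alpha_j\ge\theta d.
\]
By \eqref{eq:phase1}, each triple $(m_j,n_j,\alpha_j)$ satisfies \eqref{eq:scaling}.

Apply Lemma~\ref{lemm:conv} to the blocks in turn, each time conditioning on the past. Block $0$ satisfies \eqref{eq:init} as before. If block $j-1$ ends with all $|U_k|\le5\alpha_{j-1}$, then block $j$ has $r_k\le14\alpha_j\le2^{-j}$. It satisfies \eqref{eq:init} because $1+4^{-j}d\le m_j$. After block $J$, the second phase has
\[
r_k\le5\alpha_J+4\theta\le14\alpha_0d^{-1/2}\le d^{-1/2},
\]
which replaces \eqref{eq:handoff}. The lemma is applied $J+2\le d$ times, and each application fails with probability at most $de^{-p}=\epsilon/d$. Together with the initialization, the failure probability is at most $4\epsilon$.\qed

\section{Secondary Lemmas in the Initialization Analyses}\label{sec:secondary}

\subsection{Proof of Lemma~\ref{lemm:key}}

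Let $f(x)=x-x^3$ and $y_t=x_0-\sum_{s<t}h_sf(x_s)$. Then $|x_t-y_t|\le\alpha$ and $y_{t+1}=y_t-h_tf(x_t)$. Introduce the signed distances from $|y_t|$ to the shifted equilibria,
\[
P_t=|y_t|-3\alpha,\qquad Q_t=1-3\alpha-|y_t|.
\]
They satisfy $P_t+Q_t=1-6\alpha\ge2/3$, $P_t>-1$, $Q_t<1$ and $Q_0\ge\alpha$.

Suppose that $t<n$ and $Q_t>0$. Then $x_t$ and $y_t$ lie in $[-1,1]$, where $|f'|\le2$. Therefore
\[
|y_{t+1}|\le|y_t|\big(1-h_t(1-y_t^2)\big)+2\alpha h_t
\le|y_t|-h_t\big(|y_t|(1-|y_t|)-2\alpha\big)
\le|y_t|-h_tP_tQ_t.
\]
The last step uses $|y_t|(1-|y_t|)=(P_t+3\alpha)(Q_t+3\alpha)\ge P_tQ_t+2\alpha$. In terms of the two distances, this says
\[
P_{t+1}\le P_t(1-h_tQ_t),\qquad Q_{t+1}\ge Q_t(1+h_tP_t)>0.
\]
By induction, $Q_t>0$ for all $t\le n$ and $P_t^+$ is nonincreasing. Moreover,
\[
\frac{P_{t+1}^+}{Q_{t+1}}
\le\frac{1-h_tQ_t}{1+h_tP_t}\cdot\frac{P_t^+}{Q_t}
\le\frac1{1+h_t(P_t+Q_t)}\cdot\frac{P_t^+}{Q_t}
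\le e^{-h_t/2}\,\frac{P_t^+}{Q_t}.
\]
The middle inequality follows by cross-multiplying, and the last from $1+2h/3\ge e^{h/2}$ on $[0,1]$. We conclude that
\[
P_n^+\le P_0^+\le|x_0|
\qquad\text{and}\qquad
P_n^+\le\frac{P_n^+}{Q_n}\le\alpha^{-1}e^{-(h_0+\dots+h_{n-1})/2}.
\]
Since $|x_n|\le4\alpha+P_n^+$, the lemma follows.\qed

\subsection{Proof of Lemma~\ref{lemm:gap}}

Write $\vb^{(0)}=\mathbf g/\|\mathbf g\|$ with $\mathbf g$ standard Gaussian in $\RR^d$, and let $\lambda=1-\gamma$. Since $\lambda^{-2}-1\le4\gamma$, the density of $\lambda g_i$ relative to that of $g_i$ is
\[
\lambda^{-1}e^{-(\lambda^{-2}-1)x^2/2}\ge1-2\gamma x^2.
\]
Consequently,
\begin{align*}
\PP\Big(\max_{k\ne\cI}|U_k^{(0)}|\le\lambda\Big)
&=\sum_{i=1}^d\PP\Big(|\lambda g_i|\ge\max_{k\ne i}|g_k|\Big)\\
&\ge\sum_{i=1}^d\EE\big[(1-2\gamma g_i^2)\mathbf 1_{\{\cI=i\}}\big]
=1-2\gamma\,\EE\max_ig_i^2.
\end{align*}
By Jensen's inequality, $\EE\max_ig_i^2\le4\log\sum_i\EE e^{g_i^2/4}=4\log(\sqrt2\,d)$.\qed

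\section{Two Standard Moment Inequalities}\label{sec:moments}

\begin{lemma}\label{lemm:subg}
Under Assumption~\ref{assu}, $\|\vb^\top\bZ\|_q\le B\sqrt q/2$ for every fixed unit vector $\vb$ and every $q\ge4$. Moreover, $\kappa\le B^4$.
\end{lemma}

\begin{proof}
Let $b^2=3B^2/8$ and $Y=\vb^\top\bZ$. By independence, $\EE e^{\lambda Y}\le e^{b^2\lambda^2/2}$. Take expectations in $|Y|^q\le(q/(e\lambda))^q(e^{\lambda Y}+e^{-\lambda Y})$ with $\lambda=\sqrt q/b$. This gives $\|Y\|_q\le2^{1/q}b\sqrt{q/e}\le B\sqrt q/2$. In particular $\mu_4\le B^4$. Also $b^2\ge\EE Y^2=1$, so $B^4>3$ and $\kappa\le\max\{\mu_4,3\}\le B^4$.
\end{proof}

\begin{lemma}[\citealp{pinelis,rio}]\label{lemm:mart}
If $p\ge2$ and $\zeta_1,\dots,\zeta_n$ are martingale differences in $L^p$, then
\[
\Big\|\sum_{t=1}^n\zeta_t\Big\|_p^2\le(p-1)\sum_{t=1}^n\|\zeta_t\|_p^2.
\]
\end{lemma}

\begin{proof}
We induct on $n$. Let $M=\sum_{t<n}\zeta_t$. The claim is trivial if $\|M\|_p=0$. Otherwise $F(s)=\EE|M+s\zeta_n|^p$ is convex and twice continuously differentiable, with $F(0)>0$ and $F'(0)=0$, so $F$ is positive. H\"older's inequality gives $F''\le p(p-1)F^{1-2/p}\|\zeta_n\|_p^2$. Hence
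\[
(F^{2/p})''\le\frac2pF^{2/p-1}F''\le2(p-1)\|\zeta_n\|_p^2.
\]
Integrating twice over $[0,1]$ yields $\|M+\zeta_n\|_p^2\le\|M\|_p^2+(p-1)\|\zeta_n\|_p^2$.
\end{proof}

\end{document}
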